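# The Capacity of Reed–Solomon Codes for Coded Computing with Random Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many coded-computing schemes tolerate stragglers by means of a Reed–Solomon code over the real or complex numbers. Decoding such a code amplifies the errors in the workers' outputs. We determine how much redundancy this costs for the best possible code. If each worker straggles independently with probability $q$, the supremum of the rates at which Reed–Solomon codes can keep the mean-squared amplification bounded is
$$1-\frac{q}{1-q}\ln\frac1q .$$
The converse holds for all evaluation points, multipliers and generator matrices. Every smaller rate is achieved by spreading the evaluation points over the Riemann sphere. Points on a line or a circle, as in Fourier, Chebyshev and real Vandermonde codes, give a strictly smaller capacity, which we also determine. For small $q$ they need redundancy about $2\sqrt q$, against $q\ln(1/q)$ on the sphere. As an application, we find the best large-system error exponent that a Reed–Solomon code can give the coded iterative solver of Yang, Grover and Kar when workers have two speeds.

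**Index Terms:** coded computing, stragglers, Reed–Solomon codes, noise amplification, iterative linear solvers.

## I. Introduction

An uncoded parallel computation must wait for its slowest worker. Coded computing avoids the wait by assigning redundant linear combinations of the tasks [2]. Yang, Grover and Kar [1] applied this idea to iterative solvers. They encode $k$ right-hand sides into $n$, stop the workers at a deadline, and decode the unconverged outputs by weighted least squares. Their main code consists of $k$ consecutive rows of the Fourier matrix. Their comparison with replication at a fixed deadline requires $n-k=o(\sqrt n)$, and their error exponent concerns fixed $n$. They identify ill-conditioning as a central difficulty and ask which code is best.

The Fourier code is a Reed–Solomon code: its codewords are the values of a polynomial at $n$ points, called nodes. The same family underlies polynomial codes [3] and Lagrange coded computing [4], which rely on the fact that products of polynomials are polynomials. Numerically stable versions of these schemes use Chebyshev nodes [5] or roots of unity [6], with worst-case guarantees that deteriorate exponentially in the number of stragglers. Contiguous Fourier submatrices are indeed exponentially ill-conditioned [7], [8].

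Random patterns also cause trouble. Haikin and Zamir [9] observed numerically that the amplification of the Fourier code can diverge despite redundancy. Related questions for randomly placed nodes on the circle are studied in [10], [11]. These works analyze particular choices of nodes, and leave open what the best choice can achieve.

We answer that question for the whole Reed–Solomon family. As an example, suppose that 1% of the workers in a large system straggle. An unstructured random code needs about 1% extra workers. Every Reed–Solomon code with nodes on a line or a circle needs at least 21.9%. Nodes spread over the sphere need about 4.9%, and no Reed–Solomon code needs less.

The loss comes from rare neighborhoods that contain too many stragglers. A polynomial can be exponentially large there while remaining small at every surviving node. Such a neighborhood is exponentially unlikely, and the capacity is the rate at which the two exponents balance. This is the mechanism of Lifshitz tails [12]. In the limit of rare survivors, our spherical exponent agrees with the one found by Brézin, Gross and Itzykson [13] for a Landau level with Poisson impurities, for which Furtlehner [14] gave a Lifshitz-type argument. The main new difficulty is the converse, where the nodes may cluster on any number of scales and the multipliers are arbitrary.

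The contributions are as follows.

- We prove a converse that holds uniformly over all Reed–Solomon codes (Theorem III.2).
- We construct a spherical code that meets it (Theorem III.1).
- We obtain the capacity of the family in closed form, and the smaller capacity of nodes on a line or a circle (Theorem IV.1).
- We determine the resulting error exponents for the solver of [1] at constant rate (Theorem IV.2).

## II. System Model and Problem Formulation

### A. Preliminaries on the Coded Iterative Solver

Consider $k$ linear systems with a common matrix, solved by the iteration $\mathbf x^{(l+1)}=\mathbf B\mathbf x^{(l)}+\mathbf K\mathbf r$. Let the columns of $\mathbf X$ be the solutions and the columns of $\mathbf E_0$ the initial errors. As in [1], the initial errors are i.i.d. with mean zero and covariance $\mathbf C_E$. The mean-squared error after $l$ iterations is then
$$\sigma^2(l)=\operatorname{tr}\big[\mathbf B^l\mathbf C_E(\mathbf B^l)^*\big].$$

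The inputs and initial estimates are encoded by a $k\times n$ generator matrix $\mathbf G$ with columns $\mathbf g_i$. Worker $i$ completes $l_i$ iterations by the deadline $T_{\rm dl}$ and returns $\mathbf y_i=\mathbf X\mathbf g_i+\mathbf B^{l_i}\mathbf E_0\mathbf g_i$. The decoder of [1] is
$$\hat{\mathbf X}=\mathbf Y\boldsymbol\Lambda^{-1}\mathbf G^*(\mathbf G\boldsymbol\Lambda^{-1}\mathbf G^*)^{-1},\qquad \boldsymbol\Lambda=\operatorname{diag}[\sigma^2(l_1),\dots,\sigma^2(l_n)].\tag{1}$$

### B. Random Stragglers and Noise Amplification

**Assumption 1.** Each worker straggles with probability $q\in(0,1)$, independently of the other workers and of the data.

Write $p=1-q$. Let $S\subset[n]$ be the set of non-stragglers, and let $\mathbf G_S$ consist of the corresponding columns of $\mathbf G$.

**Definition 1.** The *noise amplification* is
$$\operatorname{Amp}(\mathbf G)=\frac{\operatorname{tr}(\mathbf G\mathbf G^*)}{k}\cdot\frac{\operatorname{tr}[(\mathbf G_S\mathbf G_S^*)^{-1}]}{k},$$
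with value $\infty$ if the inverse does not exist. A sequence of generator matrices with $k/n\to R$ has *rate* $R$. It is *stable* if its amplification is bounded in probability. The *capacity* of a family of codes is the supremum of the rates of its stable sequences.

The second factor is the error per symbol of the best unbiased linear decoder when the outputs in $S$ carry uncorrelated errors of unit variance. The first factor normalizes the power. The family of all linear codes has capacity $p$. Indeed, decoding needs $|S|\ge k$, and for $R<p$ the inverse Wishart formula gives limiting amplification $1/(p-R)$ for Gaussian generators.

Except in Theorem IV.1, we take $\mathbf G$ to have orthonormal rows and put $\mathbf A=\mathbf G_S\mathbf G_S^*$. Its eigenvalues are those of the quadratic form $\|\mathbf c_S\|^2$ on the code, which is the row space of $\mathbf G$. Define
$$F(\epsilon)=\frac1k\,\mathbb E\,\#\{\text{eigenvalues of }\mathbf A\text{ in }[0,\epsilon]\},\qquad M_\alpha(\eta)=\frac1k\,\mathbb E\operatorname{tr}[(\mathbf A+\eta\mathbf I)^{-\alpha}].$$
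Integration by parts gives
$$M_\alpha(\eta)=(1+\eta)^{-\alpha}+\alpha\int_0^1\frac{F(\lambda)\,d\lambda}{(\lambda+\eta)^{\alpha+1}}.\tag{2}$$

### C. Preliminaries on Reed–Solomon Codes

Given distinct nodes $z_1,\dots,z_n\in\mathbb C$ and nonzero multipliers $a_1,\dots,a_n$, the (generalized) Reed–Solomon code is
$$\{(a_1f(z_1),\dots,a_nf(z_n)):\ \deg f<k\}.$$
We say that every such code has *type 2*. It also has *type 1* if its nodes lie on a line or a circle.

A Möbius transformation of the nodes can be absorbed into the multipliers, so a code of type 1 can always be written with real nodes. The *Fourier code* has $z_j=e^{2\pi ij/n}$ and $a_j=1$.

Throughout, $c$ and $C$ denote positive constants that depend only on the fixed parameters and may change from line to line.

## III. Coded Computing with Nodes on the Sphere

### A. The Spherical Code

**Algorithm 1: Spherical Reed–Solomon code**

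1. Partition the unit sphere into $n$ cells of equal area and diameter at most $C/\sqrt n$.
2. Choose one point in each cell, avoiding the north pole, with mutual distances at least $c/\sqrt n$.
3. Let $z_1,\dots,z_n$ be the stereographic images of these points, and set $a_j=(1+|z_j|^2)^{-(k-1)/2}$.
4. Let the rows of $\mathbf G$ be an orthonormal basis of the resulting code.

For all large $n$ there is an equal-area partition whose cells each contain a ball of radius $c/\sqrt n$ and lie in a ball of radius $C/\sqrt n$ [17]. Steps 1 and 2 are therefore possible. In the solver of [1], only the matrix $\mathbf G$ changes.

### B. Bounds on Performance of the Spherical Code

Put $\tau_1(u)=\tan^2(\pi u/4)$ and $\tau_2(u)=u$. For $d\in\{1,2\}$ and $\alpha>0$, define
$$\mathcal R_d(\alpha)=\int_0^1\frac{p\,\tau_d(u)^\alpha}{q+p\,\tau_d(u)^\alpha}\,du.\tag{3}$$
This function decreases continuously and strictly from $p$ to $0$. For $0<R<p$, let $\alpha_d=\alpha_d(R)$ solve $\mathcal R_d(\alpha_d)=R$. Since $\tau_1<\tau_2$ on $(0,1)$, we have $\mathcal R_1<\mathcal R_2$ and $\alpha_1<\alpha_2$.

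The next theorem also covers the Fourier code, which is our benchmark.

**Theorem III.1.** Consider spherical codes ($d=2$) or Fourier codes ($d=1$) of rate $R$, where $0<R<\mathcal R_d(\alpha)$. Then, for all $\epsilon>0$,
$$F(\epsilon)\le C\big(\epsilon^\alpha+e^{-c\sqrt n}\big).$$

*Proof overview.* We reconstruct each coordinate from a subset of the nearby survivors, chosen to minimize a logarithmic energy. The reconstruction coefficients can be large only if some region has a shortage of survivors, weighted by its Green function. An isoperimetric inequality shows that a disc (an interval when $d=1$) is the region most likely to have such a shortage. The full proof is in Appendix B.

### C. A Bound for Every Reed–Solomon Code

The exponent $\alpha_d$ cannot be improved by any choice of nodes and multipliers.

**Theorem III.2.** Let $R>\mathcal R_d(\alpha)$. There is $c=c(q,R,\alpha)>0$ such that every Reed–Solomon code of type $d$ with $k\ge Rn$ satisfies
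$$M_\alpha(\eta)\ge c\exp\!\big(c\min\{n,\ln(1/\eta)\}^{1/6}\big)\qquad(0<\eta<1).$$

*Proof overview.* Jensen's formula bounds the amplification at a node from below in terms of the survivors near it. Around a typical node, the number of nodes within distance $r$ cannot grow faster than $r^d$ over many scales. This yields many disjoint neighborhoods whose contributions to $M_\alpha$ are exponentially large. Nodes scattered thinly over a long range of scales need a separate construction. The full proof is in Appendix C.

## IV. Comparison with the Fourier Code and Other Reed–Solomon Codes

### A. Comparison of Capacities

**Theorem IV.1 (Capacity).** Allow arbitrary multipliers and arbitrary generator matrices. The capacity of Reed–Solomon codes over $\mathbb C$ is
$$\mathrm{Cap}_2=\mathcal R_2(1)=1-\frac qp\ln\frac1q .$$
The capacity of those with nodes on a line or a circle is
$$\mathrm{Cap}_1=\mathcal R_1(1)=\frac{p-\frac4\pi\sqrt{pq}\,\arctan\sqrt{p/q}}{p-q},$$
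with the limiting value $\frac12-\frac1\pi$ at $p=q$.

More precisely, the spherical code ($d=2$) and the Fourier code ($d=1$) are stable at every rate $0<R<\mathrm{Cap}_d$. For every sequence of type $d$ and rate $R>\mathrm{Cap}_d$, the amplification tends to infinity in probability.

*Proof overview.* For orthonormal rows, we apply the two preceding theorems with $\alpha$ near $1$. Another generator matrix can give extra power to some directions, but the bad neighborhoods are too numerous to be protected in this way. See Appendix D.

| $q$ | Line or circle | Sphere | All linear codes |
|---|---|---|---|
| 0.01 | 0.820 | 0.953 | 0.99 |
| 0.05 | 0.641 | 0.842 | 0.95 |
| 0.10 | 0.529 | 0.744 | 0.90 |
| 0.50 | 0.182 | 0.307 | 0.50 |

As $q\to0$, the three redundancies $1-\mathrm{Cap}$ are asymptotic to $2\sqrt q$, $q\ln(1/q)$ and $q$.

The experiments in [1] use rate $5/6$ with $n=120$. As $n\to\infty$ at that rate, the Fourier code is unstable with 1% stragglers, while the spherical code is stable with 5%.

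### B. Asymptotic Comparison as the Deadline $T_{\rm dl}\to\infty$

**Assumption 2.** Workers in $S$ complete $l_f=\lceil T_{\rm dl}/v_f\rceil$ iterations and the others complete $l_s=\lceil T_{\rm dl}/v_s\rceil$, where $v_f<v_s$. Also, $\sigma^2(l)=\gamma^{2l+o(l)}$ for some $\gamma\in(0,1)$.

The error exponents of a single fast worker and a single slow worker are
$$E_f=\frac2{v_f}\ln\frac1\gamma,\qquad E_s=\frac2{v_s}\ln\frac1\gamma .$$
For the decoder (1), put $\mathrm{MSE}=k^{-1}\mathbb E\|\hat{\mathbf X}-\mathbf X\|_F^2$ and define the large-system exponent
$$E=\liminf_{T_{\rm dl}\to\infty}\,-\frac1{T_{\rm dl}}\ln\limsup_{n\to\infty}\mathrm{MSE}.$$

**Theorem IV.2 (Optimal error exponent).** Let Assumptions 1 and 2 hold, and let $0<R<p$. Every sequence of Reed–Solomon codes of type $d$ and rate $R$ satisfies
$$E\le E_s+\min\{1,\alpha_d\}\,(E_f-E_s).$$
The spherical code ($d=2$) and the Fourier code ($d=1$) attain equality. If $R<\mathrm{Cap}_d$, these codes also satisfy
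$$\lim_{T_{\rm dl}\to\infty}\limsup_{n\to\infty}\left|\frac{\mathrm{MSE}}{\sigma^2(l_f)}-1\right|=0.$$

*Proof overview.* The error of (1) is an exact integral against $dF$, to which Theorems III.1 and III.2 apply. See Appendix E.

Below capacity, the error is thus asymptotically that of a system without stragglers. For fixed $n$, Theorem IV.5 of [1] gives exponent at least $E_f$ whenever $k$ workers are fast. For $\mathrm{Cap}_d<R<p$, this guarantee is lost in large systems, even though $k$ workers are fast with overwhelming probability.

The upper bound concerns the decoder (1). Under Assumption 2 and in exact arithmetic, another decoder could exploit the exact correlation between workers that stop at the same iteration. If the inputs and the workers' errors are instead independent Gaussians, the bound $E\le E_s+\alpha_d(E_f-E_s)$ holds for every decoder (Appendix E).

## V. Conclusions

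Over a finite field, all Reed–Solomon codes correct erasures equally well. Over $\mathbb C$, their tolerance of random stragglers depends on the geometry of the nodes. The best geometry is two-dimensional, and even it falls short of the rate $1-q$ by an explicit amount. We have not determined stability exactly at capacity, or the error exponent for a general distribution of worker speeds.

## VI. Appendices

We regard $\mathbb R^1$ as the real axis in $\mathbb R^2=\mathbb C$. We write $m$ for Lebesgue measure on $\mathbb R^d$ and $B(z,r)$ for an open ball. For $0<t\le1$, put
$$\Gamma_1(t)=\operatorname{arccosh}(1/t),\qquad \Gamma_2(t)=\ln(1/t).$$
Set $\Gamma_d(0)=\infty$, and $\Gamma_d(t)=0$ for $t\ge1$.

### A. An Extremal Property of Green Functions

Let $O\ni0$ be the interior, in $\mathbb R^d$, of a finite union of closed cubes of a grid. Put $\Omega=\mathbb C\setminus(\mathbb R^d\setminus O)$. Let $\Gamma_O$ be the Green function of $\Omega$ with pole at $0$, extended by zero. The analogous function for the unit ball of $\mathbb R^d$ is $\Gamma_d(|z|)$ on $\mathbb R^d$.

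**Lemma 1.** For $\alpha,\varrho>0$, let $\psi(t)=2\alpha\varrho t+\ln(q+pe^{-2\alpha t})$. Then
$$\frac{\int\psi(\Gamma_O)\,dm}{\int\Gamma_O\,dm}\le\frac{\int\psi(\Gamma_d(|z|))\,dm}{\int\Gamma_d(|z|)\,dm}=2\alpha\big(\varrho-\mathcal R_d(\alpha)\big).$$

The planar argument is classical [18]. The argument on the line uses harmonic majorants, as in sharp inequalities for conjugate functions [19].

*Proof.* Put $\theta_1(t)=\frac4\pi\arctan e^{-t}$ and $\theta_2(t)=e^{-2t}$. We claim that, for $t>0$,
$$\int(\Gamma_O-t)_+\,dm\le\theta_d(t)\int\Gamma_O\,dm.\tag{4}$$
Equality holds for $\Gamma_d(|z|)$, whose superlevel sets have measure $2/\cosh t$ for $d=1$ and $\pi e^{-2t}$ for $d=2$.

The claim implies the lemma. Since $\psi$ is convex and $\psi(0)=0$,
$$\psi(s)=\psi'(0)s+\int_0^\infty\psi''(t)(s-t)_+\,dt,\qquad\psi''\ge0 .$$
This gives the stated inequality. The ratio for the ball is $-\int_0^\infty\psi'(t)\theta_d'(t)\,dt$. Substituting $u=\theta_d(t)$, so that $e^{-2t}=\tau_d(u)$, gives the stated value.

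*Proof of (4) for $d=2$.* Let $a(s)$ be the area of $\{\Gamma_O>s\}$ and $\ell(s)$ its perimeter. The flux of $\Gamma_O$ through each level curve is $2\pi$. The coarea formula, Cauchy–Schwarz and the isoperimetric inequality give
$$-a'(s)\ge\ell(s)^2/(2\pi)\ge2a(s)$$
for almost every $s>0$. Hence $a(s+t)\le e^{-2t}a(s)$. Integrate over $s$.

*Proof of (4) for $d=1$.* Let $\mu$ be the equilibrium measure of the compact set $\{-1/x:x\in\mathbb R\setminus O\}\cup\{0\}$. For a suitable real constant, the function
$$w(z)=\int\ln(-1/z-x)\,d\mu(x)+\text{const}$$
has real part $\Gamma_O$. It maps the upper half-plane analytically into the half-strip $\{\operatorname{Re}w>0,\ 0<\operatorname{Im}w<\pi\}$.

The map $\cosh$ takes this half-strip onto the upper half-plane. Let $\omega_s(w)$ be the harmonic measure of $\{x:|x|>\cosh s\}$ seen from $\cosh w$, and put $H=\int_t^\infty\omega_s\,ds$. Then $H$ is the Poisson integral of the boundary values of $(\operatorname{Re}w-t)_+$. Since $\operatorname{Re}w$ equals its own Poisson integral, $H\ge(\operatorname{Re}w-t)_+$.

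As $a\downarrow0$, uniformly in $\phi\in(0,\pi)$,
$$\frac{H(a+i\phi)}a\le(1+o(1))\frac2\pi\int_t^\infty\frac{\sin\phi\,\cosh s}{\sinh^2s+\sin^2\phi}\,ds=(1+o(1))\frac2\pi\arctan\frac{\sin\phi}{\sinh t}.$$
The right side is at most $\theta_1(t)+o(1)$.

Now $H\circ w$ is a positive harmonic majorant of $(\Gamma_O-t)_+$, so
$$\liminf_{y\to\infty}\pi y\,H(w(iy))\ge\int(\Gamma_O-t)_+\,dm.$$
Also, $\Gamma_O$ equals its Poisson integral, so $\pi y\,\Gamma_O(iy)\to\int\Gamma_O\,dm$. These two facts and the bound on $H$ prove (4). ∎

### B. Proof of Theorem III.1

#### 1) Local coordinates

For $d=1$, let $\mathcal M=\mathbb R/n\mathbb Z$, with the nodes at the integers. For $d=2$, let $\mathcal M$ be the sphere scaled to area $n$. Around any $y\in\mathcal M$ there is a complex coordinate $z$, vanishing at $y$, in which the moduli of the entries of a codeword are the values at the nodes of
$$|\mathbf c|(z)=|f(z)|e^{-\varphi(z)},\qquad \varphi(z)=\begin{cases}\pi\frac{k-1}n|\operatorname{Im}z|,&d=1,\\[2pt] \frac{k-1}2\ln(1+\pi|z|^2/n),&d=2,\end{cases}$$
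where $f$ is entire.

For $d=1$, $f$ is an exponential sum with frequencies $2\pi(j-\frac{k-1}2)/n$, $0\le j<k$. For $d=2$, we rotate $y$ to the origin and rescale the stereographic coordinate. This is possible because the substitution
$$f(z)\mapsto(\bar a-\bar bz)^{k-1}f\Big(\frac{az+b}{\bar a-\bar bz}\Big),\qquad|a|^2+|b|^2=1,$$
rotates the function $|f(z)|(1+|z|^2)^{-(k-1)/2}$.

Let $D_y$ be the disc $|z|\le r$, and put $N=r^d$. In this appendix, $o(1)$ refers to $N\to\infty$, uniformly in $n\ge N^2$, $y$ and $S$. After $D_y$ is scaled to the unit disc $\mathbb D$, the following hold:

- The nodes are $3\varsigma/r$-separated, for a constant $\varsigma>0$.
- Their counting measure, divided by $N$, converges weakly to $m|_{\mathbb D}$.
- The Riesz measure $\Delta\varphi/2\pi$ has density $N(R+o(1))$ with respect to $m$.

#### 2) Local reconstruction

**Lemma 2.** If $R<\mathcal R_d(\alpha)$, there is $\tau>0$ with the following property. For all large $N$, all $n\ge N^2$ and each $y\in\mathcal M$, with probability at least $1-e^{-2\alpha\tau N}$, every codeword satisfies
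$$|\mathbf c|(y)\le e^{\tau N}\max_{x\in S\cap D_y}|\mathbf c(x)|+e^{-\tau N}\sup_{D_y}|\mathbf c|.\tag{5}$$

*Proof.* We use a discrete form of the constrained energy problem of [15]. Work in $\mathbb D$, and restrict $m$ to it. Let
$$\mathcal G(z,w)=\ln\Big|\frac{1-z\bar w}{z-w}\Big|,\qquad V(z)=\int\mathcal G(z,w)\,dm(w).$$
The set $\{w:\mathcal G(z,w)>t\}$ is a disc of radius at most $e^{-t}$, and it equals $B(0,e^{-t})$ when $z=0$. Hence $V(z)\le V(0)$. Choose $\alpha'>\alpha$ with $R':=\mathcal R_d(\alpha')>R$, and put $\tau=(R'-R)V(0)/2$.

*Choosing the survivors.* Let $\mathcal X$ be the set of nodes with $\varsigma/r\le|z_x|\le1-\varsigma/r$. Let $\omega_x$ be the uniform probability measure on $B(z_x,\varsigma/r)\cap\mathbb R^d$. For $P\subset\mathcal X$, put
$$\nu_P=R'm-\frac1N\sum_{x\in P}\omega_x,\qquad u_P(z)=\int\mathcal G(z,w)\,d\nu_P(w).$$
The measures $\nu_P$ have uniformly bounded densities with respect to $m$. The functions $u_P$, extended by zero outside $\mathbb D$, are therefore uniformly equicontinuous.

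If $z$ is $0$ or a node of $\mathcal X$, then
$$\frac1N\sum_{x\in P,\ z_x\ne z}\mathcal G(z,z_x)=R'V(z)-u_P(z)+o(1).\tag{6}$$
Indeed, for fixed $h$, the gradient of $\mathcal G(z,\cdot)$ is at most $2/h$ outside $B(z,h)$. By separation, the nodes in $B(z,2h)$ contribute $O(h^d\ln(1/h))+o(1)$, both as point masses and as the measures $\omega_x$. Let $h\to0$.

Choose $P\subset S\cap\mathcal X$ to minimize the energy $\int u_P\,d\nu_P$, and write $u=u_P$. Adding or removing a node $x$ changes the energy by
$$\mp\frac2N\int u\,d\omega_x+O(N^{-2}\ln N),$$
respectively. Minimality and equicontinuity give
$$u(z_x)\ge-o(1)\quad(x\in P),\qquad u(z_x)\le o(1)\quad(x\in(S\cap\mathcal X)\setminus P).\tag{7}$$

*Interpolating.* By the Riesz decomposition of $\varphi$, there is an analytic function $\Phi$ on $\mathbb D$ with
$$|\mathbf c|(z)=|\Phi(z)|e^{N(RV(z)+o(1))},\qquad\sup_{\mathbb D}|\Phi|\le\sup_{D_y}|\mathbf c|.$$
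Let $\mathcal B$ be the Blaschke product with zeros $z_x$, $x\in P$. The residue theorem for $\Phi(z)/(z\mathcal B(z))$ gives
$$\Big|\frac{\Phi(0)}{\mathcal B(0)}\Big|\le\sum_{x\in P}\frac{|\Phi(z_x)|}{|z_x\mathcal B'(z_x)|}+\sup_{\mathbb D}|\Phi|.$$
By (6) and (7),
$$|\mathcal B(0)|=e^{N(u(0)-R'V(0)+o(1))},\qquad|\mathcal B'(z_x)|\ge e^{-N(R'V(z_x)+o(1))}.$$
Since $V(z_x)\le V(0)$, $|z_x|\ge\varsigma/r$ and $|P|=O(N)$, we obtain
$$|\mathbf c|(y)\le e^{N(u(0)+o(1))}\Big(\max_{x\in P}|\mathbf c(x)|+e^{-2\tau N}\sup_{D_y}|\mathbf c|\Big).$$
Fix $\epsilon>0$ with $\alpha'(\tau-3\epsilon)>\alpha\tau$. For large $N$, inequality (5) holds whenever $u(0)\le\tau-\epsilon$.

*Bounding the probability.* Fix a grid in $\mathbb R^d$ so fine that every $u_P$ oscillates by at most $\epsilon$ on each closed cube. Suppose that $u(0)>\tau-\epsilon$. Let $O$ be the interior of the union of the cubes on which $\max u\ge2\epsilon$. Then $0\in O$, $u\ge\epsilon$ on $\overline O$, and $u<2\epsilon$ on $\mathbb R^d\setminus O$. The number of possible sets $O$ is bounded independently of $N$.

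The function $v=(u-\epsilon/2)_+$ equals $u-\epsilon/2$ in a complex neighborhood of $O$. When $d=1$, it is also subharmonic off the real axis. Subtract from $v$ the Green potential of $\nu_P|_O$ in $\Omega$. The result is bounded and subharmonic in $\Omega$, with boundary values at most $3\epsilon/2$. The maximum principle gives
$$u(0)\le2\epsilon+\int\Gamma_O\,d\nu_P.$$

For large $N$, (7) shows that every $x\in S\cap\mathcal X$ with $\omega_x(O)>0$ belongs to $P$. Writing $b_x=\int\Gamma_O\,d\omega_x$, we conclude that
$$NR'\int\Gamma_O\,dm-\sum_{x\in S\cap\mathcal X}b_x\ge N(\tau-3\epsilon).\tag{8}$$
For fixed $O$, the exponential moment of order $2\alpha'$ of the left side is
$$\exp\Big(2\alpha'NR'\!\int\Gamma_O\,dm+\sum_{x\in\mathcal X}\ln(q+pe^{-2\alpha'b_x})\Big)=\exp\Big(N\!\int\psi(\Gamma_O)\,dm+o(N)\Big),$$
where $\psi$ has parameters $\alpha'$ and $\varrho=R'$. Here we used the weak convergence of the nodes, the boundedness of the summands, and the continuity of $\Gamma_O$ away from $0$.

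By Lemma 1, the last integral is nonpositive. Markov's inequality bounds the probability of (8) by $e^{-2\alpha'(\tau-3\epsilon)N+o(N)}$. A union bound over $O$ completes the proof. ∎

#### 3) Counting eigenvalues

We first show that
$$\sum_{y\text{ a node}}\ \sup_{D_y}|\mathbf c|^2\le Cr^2\|\mathbf c\|^2.\tag{9}$$
On any disc of radius one, $\varphi$ differs from a harmonic function by $O(1)$. By subharmonicity, the value of $|\mathbf c|^2$ at the center is at most $C$ times its area integral over the disc.

For $d=1$, Parseval's identity bounds the integral of $|\mathbf c|^2$ over a period of any horizontal line by $\|\mathbf c\|^2$. This gives (9).

For $d=2$, it suffices to show that $\int_{\mathcal M}|\mathbf c|^2\le C\|\mathbf c\|^2$. Apply Lemma 2 with a large fixed radius $r_0$. Since (5) holds with positive probability, it holds for every $y$ when $S$ is replaced by $[n]$. Squaring and integrating over $y$ gives
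$$\int_{\mathcal M}|\mathbf c|^2\le C(r_0)\|\mathbf c\|^2+Cr_0^2e^{-2\tau r_0^2}\int_{\mathcal M}|\mathbf c|^2.$$
The last term can be absorbed on the left, which proves (9).

Now apply Lemma 2 with some $\alpha''\in(\alpha,\alpha_d)$ in place of $\alpha$. Call a node *bad* if (5) fails there. If a codeword vanishes at all bad nodes, then squaring (5), summing and using (9) gives
$$\|\mathbf c\|^2\le CNe^{2\tau N}\|\mathbf c_S\|^2+Cr^2e^{-2\tau N}\|\mathbf c\|^2.$$
For large $N$, the min–max principle shows that the number of eigenvalues of $\mathbf A$ in $[0,ce^{-2\tau N}/N]$ is at most the number of bad nodes. Hence
$$F(ce^{-2\tau N}/N)\le(n/k)\,e^{-2\alpha''\tau N}\qquad(N_0\le N\le\sqrt n).$$
Since $\alpha''>\alpha$, $N$ is a continuous parameter and $F$ is monotone, the theorem follows. ∎

### C. Proof of Theorem III.2

We take the nodes in $\mathbb R^d$. For a set $W\subset[n]$, which we call a *window*, define
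$$\lambda_W=\min\{\|\mathbf c_{S\cup W^c}\|^2:\ \mathbf c\text{ a codeword},\ \|\mathbf c\|=1\}.$$
This is the smallest eigenvalue that results when only the stragglers in $W$ are erased.

#### 1) A lower bound on the amplification in a window

**Lemma 3.** Let $x_0\notin S$, and let $W$ contain every node in $B(z_{x_0},r)$. Let $\mathbf c$ be a codeword with $\mathbf c(x_0)=1$ that vanishes on a set $Z\subset W$. Put $b_x=\Gamma_d(|z_x-z_{x_0}|/r)$. Then
$$\lambda_W^{-1/2}\ge\frac{1}{11|W|^2\|\mathbf c\|}\exp\Big(\sum_{x\in Z}b_x-\sum_{x\in S}b_x\Big).$$

*Proof.* We may assume that $\lambda_W>0$. Put $S'=S\cup W^c$. There is a vector $\mathbf h$ with $\|\mathbf h\|\le\lambda_W^{-1/2}$ such that
$$\mathbf c'(x_0)=\sum_{x\in S'}h_x\mathbf c'(x)\quad\text{for every codeword }\mathbf c'.\tag{10}$$
Put $\zeta_x=r/(z_x-z_{x_0})$, and define
$$\mathcal K(\zeta)=\sum_{x\in S'}\frac{h_x\mathbf c(x)}{\zeta-\zeta_x}=\frac{Q(\zeta)}{\prod_{x\in S'}(\zeta-\zeta_x)}.$$
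By (10), $Q$ is monic of degree $|S'|-1$.

We claim that $Q(\zeta_y)=0$ for every $y\in Z$. This is immediate if $y\in S'$. Otherwise, let $f$ be the polynomial of $\mathbf c$, and apply (10) to the polynomial $f(z)(z-z_{x_0})/(z-z_y)$. The result is $\zeta_y\mathcal K(\zeta_y)=0$.

For $s>0$, let $\zeta=e^{s+i\phi}$ if $d=2$, and $\zeta=\cosh(s+i\phi)$ if $d=1$. Let $\Gamma_\infty\ge0$ be the Green function, with pole at infinity, of the exterior of the unit disc or of $[-1,1]$, respectively. Then $\Gamma_\infty(\zeta_x)=b_x$, which vanishes for $x\notin W$. Jensen's formula gives
$$\frac1{2\pi}\int_0^{2\pi}\ln|\zeta-w|\,d\phi=(\Gamma_\infty(w)-s)_++s-(2-d)\ln2 .$$
Apply this to every linear factor of the numerator and denominator of $\mathcal K$. Since $|Z|<|W|$,
$$\frac1{2\pi}\int_0^{2\pi}\ln|\mathcal K(\zeta)|\,d\phi\ge\sum_{x\in Z}b_x-\sum_{x\in S}b_x-|W|s.$$

Finally, take $s$ uniform on $[1/|W|,2/|W|]$ and $\phi$ uniform. The point $\zeta$ has planar density at most $|W|^3/2\pi$. The mean of $|\zeta-w|^{-1}$ is therefore at most $\sqrt2|W|^{3/2}$, for every $w$. By concavity of the logarithm, the mean of $\ln|\mathcal K|$ is at most $\ln(\sqrt2|W|^{3/2}\|\mathbf h\|\|\mathbf c\|)$. The lemma follows because $\sqrt2e^2<11$. ∎

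#### 2) Finding a center and a radius

**Lemma 4.** Let $\varrho>\mathcal R_d(\alpha)$ and $0<\kappa<1$. There is $c>0$ such that the following holds for all large $N$. Take $N$ distinct points in the unit ball of $\mathbb R^d$. Mark at least $\varrho N$ of them, all lying in $B(0,1-\kappa)$. Then there are a marked point $x_0$ and a radius $r<\kappa$ such that, with $b_x$ as in Lemma 3,
$$2\alpha\sum_{x\ne x_0,\ x\text{ marked}}b_x+\sum_{x\ne x_0}\ln(q+pe^{-2\alpha b_x})\ge cN.\tag{11}$$

*Proof.* Suppose not. Then there are configurations with $N\to\infty$ in which the supremum of the left side is at most $o(N)$. Pass to a subsequence along which the counting measures of all points and of the marked points, both divided by $N$, converge weakly to $\nu$ and $\mu$. Here $\nu$ is a probability measure, $\mu\le\nu$, and $\mu$ has mass at least $\varrho$.

The differentiation theorem for Radon measures [21, Theorem 2.12] says that, at $\nu$-almost every $z$, as $r\to0$,

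- the ratio $\mu(B(z,r))/\nu(B(z,r))$ tends to $(d\mu/d\nu)(z)$;
- the ratio $r^d/\nu(B(z,r))$ has a finite limit.

Fix $\varrho'\in(\mathcal R_d(\alpha),\varrho)$. We can therefore choose $z\in\operatorname{supp}\mu$ and $r_1<\kappa$ such that
$$\mu(B(z,r))\ge\varrho'\nu(B(z,r))\quad(r\le r_1),\qquad\int|y-z|^{-d}\,d\nu(y)=\infty.\tag{12}$$

Let $\chi=\psi\circ\Gamma_d$, where $\psi$ has parameters $\alpha$ and $\varrho'$. Put
$$J(r)=\int\chi(|y-z|/r)\,d\nu(y)\in[\ln q,\infty].$$
We claim that $J(r)>0$ for some $r\le r_1$. This is clear if $\nu$ has an atom at $z$, so suppose that it does not.

Put $X(t)=\int_0^t\chi(s)s^{d-1}ds$. Lemma 1 gives $X(t)=X(1)>0$ for $t\ge1$. By convexity of $\psi$, the function $\chi$ changes sign at most once, from positive to negative. Hence $X\ge0$ everywhere. Fubini's theorem and (12) now give
$$\int_{r_0}^\infty J(r)\frac{dr}{r^{d+1}}=\int\frac{X(|y-z|/r_0)}{|y-z|^d}\,d\nu(y)\longrightarrow\infty\qquad(r_0\to0).$$
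If $J\le0$ on $(0,r_1]$, then $\ln|y-z|$ is $\nu$-integrable, so $J(r)=O(1+\ln(r/r_1))$ for $r\ge r_1$. The left side would then be bounded above. This proves the claim.

For the radius in the claim, the first inequality in (12) and the monotonicity of $\Gamma_d$ give
$$2\alpha\int\Gamma_d\Big(\frac{|y-z|}r\Big)d\mu(y)+\int\ln\big(q+pe^{-2\alpha\Gamma_d(|y-z|/r)}\big)\,d\nu(y)>0.$$
This stays true when the first integrand is truncated at a large constant. Both integrands are then bounded and uniformly continuous. Choose marked points converging to $z$. By weak convergence, the left side of (11), divided by $N$, has a positive lower limit. This is a contradiction. ∎

#### 3) Every code has many bad windows

**Lemma 5.** Let $R>\mathcal R_d(\alpha)$. There is $c>0$ such that, for every large integer $L$ and every $n\ge L^6$, each Reed–Solomon code of type $d$ with $k\ge Rn$ has at least $n/L^{13}$ disjoint windows satisfying
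$$|W|\le L^6,\qquad\mathbb E\,\lambda_W^{-\alpha}\ge e^{cL}.$$

*Proof.* Fix $\delta>0$ with $\varrho:=R-4\delta>\mathcal R_d(\alpha)$.

*Marking the nodes.* This step is an elementary form of restricted invertibility [20]. Mark $k'=\lceil(R-\delta)n\rceil$ nodes whose columns in $\mathbf G$ have the largest Gram determinant.

Remove one marked column $\mathbf g_x$. The squared distances of all $n$ columns from the span of the remaining marked columns sum to $k-k'+1\ge\delta n$. By maximality, $\mathbf g_x$ is at the largest distance. Its component $\mathbf v$ orthogonal to that span thus has $\|\mathbf v\|^2\ge\delta$. The codeword $\mathbf c^x=\mathbf v^*\mathbf G/\|\mathbf v\|^2$ satisfies
$$\mathbf c^x(x)=1,\qquad\mathbf c^x=0\text{ at all other marked nodes},\qquad\|\mathbf c^x\|^2\le1/\delta.\tag{13}$$

Let $\rho(z)$ be the distance from $z$ to its $L^6$-th nearest node, and write $\rho_x=\rho(z_x)$. The function $\rho$ is positive and 1-Lipschitz. Fix a small $\kappa=\kappa(\delta)>0$. Call a node $x$ *thick* if $B(z_x,\kappa^2\rho_x/2)$ contains at least $L$ nodes, and *thin* otherwise. At least one of the following cases occurs.

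*Case 1: at least $(R-2\delta)n$ marked nodes are thick.*

For $z\in\mathbb R^d$, let $W(z)$ be the set of nodes in $B(z,\kappa\rho(z))$, so that $|W(z)|<L^6$. Let $N'(z)$ be the number of thick marked nodes in $B(z,(1-\kappa)\kappa\rho(z))$. Consider the measure
$$d\varpi(z)=\frac{dm(z)}{m(B(0,\kappa))\,\rho(z)^d}.$$
For a node $x$ and $s\le\kappa$, the set $\{z:|z-z_x|<s\rho(z)\}$ lies between the balls about $z_x$ of radii $s\rho_x/(1\pm\kappa)$. On this set, $\rho(z)=(1+O(\kappa))\rho_x$. Its $\varpi$-measure is therefore $(s/\kappa)^d(1+O(\kappa))$. For small $\kappa$, summing over the nodes gives
$$\int\big(N'(z)-\varrho|W(z)|\big)\,d\varpi(z)\ge\delta n.$$
The set $Y$ on which the integrand is positive thus has $\varpi(Y)\ge\delta n/L^6$.

Choose a maximal family of disjoint windows $W(z)$ with $z\in Y$, and let $j$ be its size. Every $W(z)$ with $z\in Y$ contains one of the at most $jL^6$ nodes covered by this family. Each node belongs to $W(z)$ for a set of $z$ of measure at most $2$. Hence $j\ge\delta n/(2L^{12})\ge n/L^{13}$.

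Each chosen window contains the ball $B(z_x,\kappa^2\rho_x/2)$ of a thick node $x$, since $\rho_x\le2\rho(z)$. It therefore has at least $L$ nodes. After rescaling, Lemma 4 supplies a center $x_0$ and a radius.

Apply Lemma 3 with the codeword $\mathbf c^{x_0}$ and with $Z$ the other marked nodes in the window. The left side of (11) is at most the logarithm of
$$\mathbb E\exp\Big(2\alpha\sum_{x\in Z}b_x-2\alpha\sum_{x\in S\setminus\{x_0\}}b_x\Big).$$
The event $x_0\notin S$ is independent of the random variable in this expectation. Consequently,
$$\mathbb E\,\lambda_W^{-\alpha}\ge q\Big(\frac{\delta}{121L^{24}}\Big)^\alpha e^{cL}.$$
This proves the lemma in Case 1, after decreasing $c$.

*Case 2: at least $\delta n$ marked nodes are thin.*

We organize the scales into a forest, in the spirit of the lemma of Benjamini and Schramm on planar point sets [16].

Join two thin marked nodes $x,y$ if
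$$|z_x-z_y|<10\max(\rho_x,\rho_y)\quad\text{and}\quad1/100<\rho_x/\rho_y<100.$$
The neighbors of $x$ lie in $B(z_x,1000\rho_x)$. Cover this ball by $C(\kappa)$ sets of diameter less than $\kappa^2\rho_x/200$. By thinness, any of these sets that contains a neighbor of $x$ has fewer than $L$ nodes. The graph thus has degree at most $C(\kappa)L$. For large $L$, it has an independent set $\mathcal I$ of size at least $n/L^2$.

Process $\mathcal I$ in order of increasing $\rho_x$. Let $U_x$ be the union of $B(z_x,2\rho_x)$ and all earlier sets $U_y$ that meet this ball. We claim that $U_x\subset B(z_x,3\rho_x)$, and that any earlier $U_y$ meeting $U_x$ satisfies
$$U_y\subset U_x,\qquad\rho_y\le\rho_x/100 .$$
Argue by induction. If an earlier $U_y$ meets $B(z_x,3\rho_x)$, then $|z_x-z_y|<6\rho_x$. Independence forces $\rho_y\le\rho_x/100$, so $\operatorname{diam}U_y\le0.06\rho_x$. This gives the bound on $U_x$. The maximal earlier sets are disjoint, and each is either absorbed whole or is disjoint from $U_x$. This gives the nesting.

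The sets $U_x$ form a forest under inclusion. Its leaves are disjoint and contain at least $L^6$ nodes each, so there are at most $n/L^6$ of them. Delete the vertices with two or more children, which number at most $n/L^6$. At most $2n/L^6$ paths remain.

Put $h=L^3$ and $b=2h+3$. Cut the paths into segments of $b$ consecutive vertices, discarding the remainders. For large $L$, this produces at least $n/(2bL^2)$ segments. To a segment $x_1,\dots,x_b$, listed from largest to smallest, attach the window $W$ of nodes in $U_{x_1}\setminus U_{x_b}$. These windows are disjoint, because the segments do not branch. Hence at least $n/(4bL^2)\ge n/L^{13}$ of them satisfy
$$|W|\le4bL^2<L^6.$$

Fix such a window, and translate so that $z_{x_b}=0$. For $i<b$, the closed ball of radius $\rho_{x_i}$ about $z_{x_i}$ lies in $U_{x_1}$ and has more than $|W|$ nodes. It therefore meets $U_{x_b}$. Together with the Lipschitz property of $\rho$, this gives
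$$0.99\rho_{x_i}\le|z_{x_i}|\le1.03\rho_{x_i}.$$
Rename $z_{x_{b-1}},\dots,z_{x_2}$ as $w_{-h},\dots,w_h$. These are marked nodes of $W$, and $|w_{j+1}|\ge30|w_j|$. Every node $z$ outside $W$ lies in $U_{x_b}$ or outside $U_{x_1}$. It thus satisfies $|z|\le|w_{-h}|/30$ or $|z|\ge30|w_h|$.

Take the codeword (13) of the node $w_0$, and multiply its polynomial by
$$\Psi(z)=\prod_{j=1}^h\frac z{z-w_{-j}}\cdot\frac{w_j}{w_j-z}.$$
The poles cancel against zeros, so the product is a polynomial of degree less than $k$. We have $|\Psi(w_0)|\ge(30/31)^{2h}$. At every node outside $W$,
$$|\Psi(z)|\le(30/29)^{2h}\,30^{-h(h+1)/2}\le e^{-h^2}|\Psi(w_0)|.$$
If all workers in $W$ straggle, it follows that $\lambda_W\le e^{-2h^2}/\delta$. Since $|W|=O(L^5)$,
$$\mathbb E\,\lambda_W^{-\alpha}\ge q^{|W|}\delta^\alpha e^{2\alpha L^6}\ge e^L$$
for large $L$. ∎

#### 4) Adding the contributions of the windows

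The variable $\lambda_W$ is smallest when all of $W$ straggles, which has probability $q^{|W|}$. Considering whether this smallest value is below $\eta$ gives
$$\mathbb E(\lambda_W+\eta)^{-\alpha}\ge2^{-\alpha}\min\{\mathbb E\lambda_W^{-\alpha},\ q^{|W|}\eta^{-\alpha}\}.\tag{14}$$

Let $\phi(\lambda)=(\lambda+\eta)^{-\alpha}-(1+\eta)^{-\alpha}$. This function is convex and nonnegative on $[0,1]$, and $\phi(1)=0$. Put $\mathbf Q=\mathbf G_{S^c}^*\mathbf G_{S^c}$. The matrices $\mathbf Q$ and $\mathbf I-\mathbf A$ have the same nonzero eigenvalues, so $\operatorname{tr}\phi(\mathbf A)=\operatorname{tr}\phi(\mathbf I-\mathbf Q)$.

A window without stragglers has $\phi(\lambda_W)=0$. For any other window, $\lambda_W$ is the minimum of $\mathbf v^*(\mathbf I-\mathbf Q)\mathbf v$ over unit vectors supported on $W\setminus S$. Minimizers for disjoint windows are orthonormal. Jensen's inequality therefore gives
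$$\operatorname{tr}\phi(\mathbf A)\ge\sum_W\phi(\lambda_W).$$

Take $L=\lfloor c_1\min\{n,\ln(1/\eta)\}^{1/6}\rfloor$, with $c_1\le1$ so small that $q^{L^6}\eta^{-\alpha}\ge e^{cL}$. If $L$ is large, Lemma 5 and (14) give
$$M_\alpha(\eta)\ge L^{-13}(2^{-\alpha}e^{cL}-1).$$
If $L$ is bounded, use $M_\alpha(\eta)\ge2^{-\alpha}$. This proves Theorem III.2. ∎

### D. Proof of Theorem IV.1

The closed forms follow by evaluating (3) at $\alpha=1$. For $d=1$, substitute $s=\tan(\pi u/4)$ and use partial fractions.

*Achievability.* If $R<\mathcal R_d(1)$, then Theorem III.1 holds with some $\alpha>1$. The probability that $\mathbf A$ has an eigenvalue below $1/n$ is at most $kF(1/n)$, which tends to zero. Outside this event,
$$\operatorname{tr}\mathbf A^{-1}\le2\operatorname{tr}(\mathbf A+\mathbf I/n)^{-1}.$$
By (2), $M_1(1/n)$ is bounded. Markov's inequality proves stability.

*Converse.* Write an arbitrary generator matrix as $\mathbf T\mathbf G$, where $\mathbf G$ has orthonormal rows. Put $\mathbf H=\mathbf T^*\mathbf T$, and scale so that $\operatorname{tr}\mathbf H=k$. Then $\operatorname{Amp}=k^{-1}\operatorname{tr}(\mathbf H^{-1}\mathbf A^{-1})$.

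Fix a large $L$. Apply Lemma 5 with $\alpha=1$ and a rate strictly between $\mathcal R_d(1)$ and $R$. By (14), there is $\eta=\eta(L)>0$ such that each window satisfies $\mathbb E(\lambda_W+\eta)^{-1}\ge e^{cL}/2$.

Let $\boldsymbol\Pi$ project onto the eigenspaces of $\mathbf H$ with eigenvalues at most $K=32L^{13}$. Then
$$\operatorname{Amp}\ge\Xi:=\frac1{Kk}\operatorname{tr}[\boldsymbol\Pi(\mathbf A+\eta\mathbf I)^{-1}].$$
Moreover,
$$\sum_x\|(\mathbf I-\boldsymbol\Pi)\mathbf g_x\|^2=\operatorname{rank}(\mathbf I-\boldsymbol\Pi)\le k/K.$$
At least half of the windows therefore satisfy $\sum_{x\in W}\|(\mathbf I-\boldsymbol\Pi)\mathbf g_x\|^2\le1/16$.

For such a window, let $\mathbf v$ be a unit eigenvector of $\mathbf G_{S\cup W^c}\mathbf G_{S\cup W^c}^*$ with eigenvalue $\lambda_W$. Then
$$\mathbf v^*\mathbf A\mathbf v\le\lambda_W,\qquad\sum_{x\in W}|\mathbf v^*\mathbf g_x|^2\ge1-\lambda_W.$$
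If $\lambda_W\le1/4$, the triangle inequality gives $\sum_{x\in W}|\mathbf v^*\boldsymbol\Pi\mathbf g_x|^2\ge1/4$. By Cauchy–Schwarz,
$$\sum_{x\in W}\mathbf g_x^*\boldsymbol\Pi(\mathbf A+\eta\mathbf I)^{-1}\boldsymbol\Pi\mathbf g_x\ge\frac1{4(\lambda_W+\eta)}-1.$$
This also holds when $\lambda_W>1/4$, since the right side is then negative. Summing over the windows and using $\sum_x\mathbf g_x\mathbf g_x^*=\mathbf I$, we get
$$\mathbb E\,\Xi\ge\frac{e^{cL}/8-1}{64L^{26}}.$$

Changing the status of one worker changes $(\mathbf A+\eta\mathbf I)^{-1}$ by a matrix of rank at most one and norm at most $1/\eta$. The Efron–Stein inequality gives $\operatorname{Var}\Xi\le n/(Kk\eta)^2$, which tends to zero as $n\to\infty$. Since $L$ is arbitrarily large, $\operatorname{Amp}\to\infty$ in probability. ∎

### E. Proof of Theorem IV.2

Write $\sigma_f=\sigma(l_f)$, $\sigma_s=\sigma(l_s)$ and $\eta=\sigma_f^2/\sigma_s^2$. Then $\ln(1/\eta)\sim(E_f-E_s)T_{\rm dl}$. From (1),
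$$\hat{\mathbf X}-\mathbf X=\big[\mathbf B^{l_f}\mathbf E_0\mathbf A+\eta\,\mathbf B^{l_s}\mathbf E_0(\mathbf I-\mathbf A)\big]\big[\mathbf A+\eta(\mathbf I-\mathbf A)\big]^{-1}.$$
For every unit vector $\mathbf v$, the vector $\mathbf E_0\mathbf v$ has covariance $\mathbf C_E$. Let $\mathbf e$ be one initial error. Diagonalizing $\mathbf A$ gives the exact formula
$$\mathrm{MSE}=\int\mathbb E\big\|(1-w_\lambda)\mathbf B^{l_f}\mathbf e+w_\lambda\mathbf B^{l_s}\mathbf e\big\|^2\,dF(\lambda),\qquad w_\lambda=\frac{\eta(1-\lambda)}{\lambda+\eta(1-\lambda)}.\tag{15}$$

*Achievability.* We have $w_\lambda\le\eta/(\lambda+\eta)$. For $\alpha<\min\{\alpha_d,2\}$, Theorem III.1 therefore gives
$$\limsup_n\int w_\lambda^2\,dF\le C\eta^\alpha.$$
The triangle inequality in (15) yields
$$\limsup_n\big|\sqrt{\mathrm{MSE}}-\sigma_f\big|\le C\sigma_s\eta^{\alpha/2}=C\sigma_f\eta^{(\alpha-1)/2}.$$
This proves the lower bound on $E$. If $R<\mathrm{Cap}_d$, we may take $\alpha>1$, which proves the last assertion of the theorem.

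*Converse.* Since $\int\lambda\,dF=p$, the interval $[p/2,1]$ has $dF$-mass at least $p/2$. On this interval $w_\lambda=O(\eta)$, so the integrand in (15) is $(1+o(1))\sigma_f^2$. Hence $E\le E_f$.

For $\lambda\le\eta\le1/25$, we have $w_\lambda\ge0.48$, so the integrand is at least $\sigma_s^2/9$. Hence
$$\mathrm{MSE}\ge\sigma_s^2F(\eta)/9.\tag{16}$$
Put $\bar F=\limsup_nF$, and suppose that $E>E_s+\alpha'(E_f-E_s)$ for some $\alpha'>\alpha_d$. By (16), $\bar F(\eta)\le\eta^{\alpha'}$ at all large deadlines. Monotonicity then gives $\bar F(\epsilon)\le\epsilon^{\alpha'-o(1)}$ as $\epsilon\to0$.

Take $\alpha\in(\alpha_d,\alpha')$. By (2) and Fatou's lemma, $\limsup_nM_\alpha(\eta')$ is bounded uniformly in $\eta'>0$. This contradicts Theorem III.2. ∎

For the Gaussian variant in Section IV-B, let each input symbol have variance one, and let the workers add independent errors of variance $\sigma_f^2$ or $\sigma_s^2\le1$. The minimum error over all decoders is
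$$\frac1k\,\mathbb E\operatorname{tr}(\mathbf I+\mathbf G\boldsymbol\Lambda^{-1}\mathbf G^*)^{-1}\ge\sigma_f^2M_1(2\eta)\ge\sigma_s^2F(\eta)/3.$$
Thus (16) holds for every decoder, and the argument after it applies unchanged.
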